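\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\dd}{\,\mathrm{d}}

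\begin{document}

\title[One-sided controls for fractional impulsive systems]{Criteria and waiting times for approximate controllability by one-sided controls of impulsive fractional evolution equations of order $1<\alpha<2$ with bounded delayed nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a semilinear evolution equation of Caputo order $1<\alpha<2$ with non-instantaneous impulses and state-dependent delay in a real Banach space. The linear part has compact resolvent and generates a bounded cosine family, and the nonlinearity and the impulses are continuous and bounded. Arora, Mohan and Dabas showed, in reflexive spaces and for unconstrained controls, that such a system inherits approximate controllability from its linear part. We extend their theorem to controls confined to a convex cone, such as nonnegative controls. Let $-a_1>-a_2>\cdots$ be the distinct nonzero eigenvalues, and let $\fD=\sup_n n\,a_n^{-1/\alpha}$. For final times $T\ge C_\alpha\fD$, approximate controllability is equivalent to a rank condition on each eigenspace together with a sign condition at the eigenvalue zero alone. For one nonnegative scalar control, $T\ge c_\alpha\fD$ is necessary. Both constants depend only on $\alpha$. A second criterion covers the Dirichlet diffusion-wave equation on a bounded $C^2$ domain of any dimension: after a waiting time that does not depend on the target, nonnegative controls acting on any nonempty open subset suffice. For orders $\alpha\le1$ this is impossible even for the linear equation.
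\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Evolution equations with a time derivative of order between one and two describe media, such as viscoelastic solids, that behave partly diffusively and partly like elastic bodies. Two further features are often added to these models. Non-instantaneous impulses, introduced by Hern\'andez and O'Regan \cite{HO}, represent interventions that prescribe the state during whole time intervals. State-dependent delays represent reactions whose lag varies with the state.

When the linear part has compact resolvent, the natural goal of control is to bring the state arbitrarily close to a target. That this property survives suitable nonlinear perturbations is a classical theme; see Seidman \cite{Se}, Naito and Seidman \cite{NS} and Mahmudov \cite{Ma}. For orders $1<\alpha<2$, Keyantuo and Warma \cite{KW} treated linear equations with interior controls. Chang, Pereira and Ponce \cite{CPP} studied semilinear equations through resolvent families, and Zhou and He \cite{ZH} expressed mild solutions through cosine families.

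Our starting point is the main theorem of Arora, Mohan and Dabas \cite[Theorem 4.3]{AMD}. There the state space is separable and reflexive with strictly convex dual, and the control space is a Hilbert space. The operator has compact resolvent and generates a bounded cosine family, the nonlinearity is dominated by a fixed function of time, and the impulses are bounded and completely continuous. The theorem states that the system is approximately controllable whenever its linear part is. The same authors later studied finite-approximate controllability for this range of orders \cite{AMD2}. In that notion, which goes back to \cite{Zu}, finitely many components of the target are also attained exactly.

These results allow the control to take any value. Many actuators, however, can push but cannot pull. For finite-dimensional systems $x'=\A x+\B u$ this situation was settled by Saperstone and Yorke \cite{SY} and Brammer \cite{Br}: besides the rank condition, one needs that no real eigenvector of $\A^*$ has constant sign on the admissible vectors $\B u$. Infinite-dimensional first-order versions are given in \cite{Sch,Son}. Positivity constraints for the heat and wave equations, and the waiting times they cause, are studied in \cite{LTZ,PZ}, and finite-dimensional fractional systems with constraints in \cite{SK}. The operators of \cite{AMD} have only real eigenvalues, so that the corresponding first-order equation can never be controlled by one nonnegative input. We show that for $1<\alpha<2$ Brammer's obstruction disappears at every nonzero eigenvalue, and we estimate the time needed. We are not aware of an earlier result of this kind for these orders.

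The system under study is that of \cite{AMD}, with a constraint added:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm{D}_{0,t}^{\alpha}x(t)&=\A x(t)+\B u(t)+f(t,x_{\varrho(t,x_t)}),&& t\in(s_j,\tau_{j+1}],\ 0\le j\le p,\\
x(t)&=h_j(t,x(\tau_j^-)),\quad x'(t)=h_j'(t,x(\tau_j^-)),&& t\in(\tau_j,s_j],\ 1\le j\le p,\\
x_0&=\psi,\quad x'(0)=\eta,\qquad u(t)\in\K.
\end{aligned}
\right.
\end{equation}
Here
\begin{itemize}
\item ${}^C\mathrm{D}_{0,t}^{\alpha}$ is the Caputo derivative, $1<\alpha<2$, and $h_j'=\partial_th_j$;
\item $\X$ and $\UU$ are real Banach spaces, $\A$ is a closed operator in $\X$, and $\B\in\mathcal{L}(\UU;\X)$;
\item $\K\subset\UU$ is a convex cone containing $0$;
\item $J=[0,T]$, $0=\tau_0<\tau_1<\dots<\tau_{p+1}=T$, $s_0=0$, $\tau_j\le s_j\le\tau_{j+1}$ and $s_p<T$;
\item $x_t(s)=x(t+s)$ for $s\le0$, and $\varrho$ takes values in $(-\infty,T]$.
\end{itemize}

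Suppose that $\A$ is as in \cite{AMD}, and that the nonlinear term and the impulses are continuous and bounded (see Assumption \ref{assH}). Let $-a_1>-a_2>\cdots$ be the distinct nonzero eigenvalues of $\A$, and put
\begin{equation}\label{D}
\fD=\sup_{n\ge1}\ n\,a_n^{-1/\alpha}\in[0,\infty],
\end{equation}
with $\fD=0$ if there are none. Our main result, Theorem \ref{main}, says the following.
\begin{enumerate}
\item If $T\ge C_\alpha\fD$, then \eqref{sys} is approximately controllable if and only if the spectral projection of $\B\K$ spans each eigenspace and fills the whole of $\ker\A$.
\item If $\K$ is a half-line, then \eqref{sys} is not approximately controllable for $T<c_\alpha\fD$. In particular, no time suffices when $\fD=\infty$.
\item Whatever the value of $\fD$, all large $T$ suffice if $\A$ is invertible, $\K$ has an interior point, and the first-order equation satisfies the observability estimate \eqref{obs}. The Dirichlet heat equation observed on a nonempty open set satisfies it.
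\item If $\K=\UU$, the equivalence in (1) holds for every $T$.
\end{enumerate}
In each positive case the controls are smooth in time, and finitely many linear constraints can be met exactly. Item (4) recovers the theorem of \cite{AMD} without conditions on the Banach spaces and without complete continuity of the impulses (Remark \ref{compare}). The passage from the linear to the semilinear problem, Theorem \ref{transfer}, needs only an exponentially bounded $\alpha$-resolvent family whose generator has compact resolvent. An extension to $\alpha$-resolvent families was proposed in \cite[Section 6]{AMD}. For invertible $\A$ with $\fD=\infty$, the rank condition still suffices if the time may depend on the data, the target and the accuracy (Theorem \ref{long}).

The main new step is an oscillation property of the linear equation. Its impulse response has Laplace transform $(\lambda^\alpha-\A)^{-1}$. For $\alpha>1$ and invertible $\A$, the derivative of this transform vanishes at $\lambda=0$. Hence the first moment of the response is zero, and every nontrivial output changes sign. To force the sign change before a fixed time, we bound the tail of the absolute first moment by a small multiple of the whole. The tools are classical: canonical products, used in control theory since Fattorini and Russell \cite{FR}, Jensen's formula, and subordination between equations of different orders \cite{Ba}. The rank condition is that of Fattorini \cite{Fa}, and our fixed point argument is of the type found in \cite{Se,NS}.

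Section \ref{prelim} collects the operator families and the hypotheses. Section \ref{linear} treats the linear problem and Section \ref{semilinear} the system \eqref{sys}. Section \ref{app} applies the results to a diffusion-wave equation.

\section{Preliminaries}\label{prelim}

Spaces, operators and functionals are complexified whenever complex numbers occur. We write $R(z)=(z-\A)^{-1}$ and $E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(k\alpha+\beta)$.

\subsection{Resolvent families and cosine families}

\begin{Ass}
We use one of the following two conditions.
\begin{itemize}
\item[(R0)] $\A$ is densely defined and has compact resolvent. There is a strongly continuous, exponentially bounded family $\cC:[0,\infty)\to\mathcal{L}(\X)$ with $\cC(0)=\mathrm{I}$ whose Laplace transform is $\lambda^{\alpha-1}R(\lambda^\alpha)$ for large $\lambda$.
\item[(R1)] $\A$ has compact resolvent and generates a strongly continuous cosine family with $\|\mathrm{C}(t)\|\le M$ for all $t\in\R$.
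\end{itemize}
\end{Ass}

The family in (R0) is the $\alpha$-resolvent family of $\A$; see \cite{Ba,HMP}. Condition (R1) is the setting of \cite{AMD}, and it implies (R0) by the subordination principle \cite[Theorem 3.1]{Ba}. Under (R0) put
\[
\cT(t)x=\int_0^t\cC(s)x\dd s,\qquad \cP(t)x=\int_0^t\frac{(t-s)^{\alpha-2}}{\Gamma(\alpha-1)}\,\cC(s)x\dd s,
\]
and $\cP(t)=0$ for $t\le0$. The Laplace transforms of $\cT$ and $\cP$ are $\lambda^{\alpha-2}R(\lambda^\alpha)$ and $R(\lambda^\alpha)$. Under (R1), the families $\cC,\cT,\cP$ therefore coincide with those written $\cC_\gamma(t)$, $\cT_\gamma(t)$, $t^{\gamma-1}\mathcal{S}_\gamma(t)$ in \cite{AMD}, where $\gamma=\alpha/2$ (see \cite{ZH}).

\begin{lem}\label{lemP}
Under (R0), $\cP$ is norm continuous on $\R$, and every $\cP(t)$ is compact.
\end{lem}

\begin{proof}
Norm continuity follows from the local boundedness of $\cC$ and the continuity of translations in $\mathrm{L}^1$. Consider the image of $\cP$ in the quotient of $\mathcal{L}(\X)$ by the compact operators. It is continuous and exponentially bounded, and its Laplace transform vanishes. Hence it is zero.
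\end{proof}

Assume (R1) for the rest of this subsection. For $\operatorname{Re}\zeta>0$ the Laplace transform of the cosine family is $\zeta R(\zeta^2)$. Thus $\sigma(\A)\subset(-\infty,0]$ and
\begin{equation}\label{res}
\|\zeta R(\zeta^2)\|\le\frac{M}{|\operatorname{Re}\zeta|}\quad(\operatorname{Re}\zeta\ne0),\qquad
\|R(z)\|\le\frac{M}{|z|\cos(\frac12\arg z)}\quad(|\arg z|<\pi).
\end{equation}
The spectrum consists of isolated poles of $R$. Put $a_0=0$, and let $\Pi_n$ be the spectral projection at $-a_n$, which has finite rank. If $\A$ is invertible, then $\Pi_0=0$.

\begin{lem}\label{lemspec}
Under (R1), all poles of $R$ are simple, and
\begin{equation}\label{modes}
\Pi_n\cP(t)=\cP(t)\Pi_n=t^{\alpha-1}E_{\alpha,\alpha}(-a_nt^\alpha)\,\Pi_n\qquad(t>0,\ n\ge0).
\end{equation}
If $x^*\in\X^*$ vanishes on $\Pi_n\X$ for every $n\ge0$, then $x^*=0$.
\end{lem}

\begin{proof}
By \eqref{res}, $\|R(z)\|\le2M/|z+a_n|$ on the circle $|z|=a_n$ for $n\ge1$, and $\|R(z)\|\le M/z$ for $z>0$. So the poles are simple and $R(z)\Pi_n=(z+a_n)^{-1}\Pi_n$. Comparing Laplace transforms gives \eqref{modes}.

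If $x^*$ vanishes on every $\Pi_n\X$, then $\varphi(\zeta)=\langle x^*,\zeta R(\zeta^2)x\rangle$ is entire for each $x\in\X$. On the circle $|\zeta|=\rho$ we have $|1+\zeta^2/\rho^2|=2|\operatorname{Re}\zeta|/\rho$. By \eqref{res} and the maximum principle,
\[
|(1+\zeta^2/\rho^2)\varphi(\zeta)|\le 2M\|x^*\|\|x\|/\rho\qquad(|\zeta|\le\rho).
\]
Letting $\rho\to\infty$ gives $\varphi=0$. Hence $x^*$ vanishes on the dense set $\mathrm{D}(\A)$.
\end{proof}

For $\vartheta\in(\pi/2,\pi)$, let $\gamma_\vartheta$ be the union of the rays $\arg\lambda=\pm\vartheta$, oriented upwards. We use the following consequence of the theorems of Fubini and Cauchy. Let $q$ be holomorphic near $\{\lambda\ne0:|\arg\lambda|\le\vartheta\}$, with $\|q(\lambda)\|\le C|\lambda|^{-\mu}$ on this set for some $\mu\in(0,1)$. Then
\begin{equation}\label{inv}
t\mapsto\frac1{2\pi i}\int_{\gamma_\vartheta}e^{\lambda t}q(\lambda)\dd\lambda
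\end{equation}
is real analytic on $(0,\infty)$ and has Laplace transform $q$. From now on we fix
\[
\theta=\frac12\Big(\frac\pi2+\frac\pi\alpha\Big),\qquad \kappa=|\cos\theta|>0,\qquad \X_1=\ker\Pi_0 .
\]
Note that $\theta>\pi/2$ and $\alpha\theta<\pi$.

\begin{lem}\label{lemdecay}
Under (R1), $\cP$ is real analytic on $(0,\infty)$, and $\cC(t)$, $\cT(t)$ are compact for $t>0$. For $x\in\X_1$ and $t>0$,
\begin{equation}\label{tP}
t\cP(t)x=\frac{\alpha}{2\pi i}\int_{\gamma_\theta}e^{\lambda t}\lambda^{\alpha-1}R(\lambda^\alpha)^2x\dd\lambda,
\end{equation}
\begin{equation}\label{decay}
\|\cC(t)x\|+t^{-1}\|\cT(t)x\|+t\|\cP(t)x\|\le Ct^{-\alpha}\|x\|.
\end{equation}
\end{lem}

\begin{proof}
The restriction of $R(z)$ to the invariant subspace $\X_1$ is holomorphic near $0$. By \eqref{res}, its norm is at most $C/(1+|z|)$ for $|\arg z|\le\alpha\theta$. The Laplace transforms of $\cC(t)$, $\cT(t)$ and $t\cP(t)$ are
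\[
\lambda^{\alpha-1}R(\lambda^\alpha),\qquad\lambda^{\alpha-2}R(\lambda^\alpha),\qquad\alpha\lambda^{\alpha-1}R(\lambda^\alpha)^2 .
\]
On $\X_1$, each of them satisfies the hypothesis for \eqref{inv} with $\vartheta=\theta$ and $\mu=2-\alpha$. So on $\X_1$ the three families are given by norm convergent integrals \eqref{inv} of compact operators. Bounding the resolvents in these integrals by a constant gives \eqref{decay}. The complementary subspace $\Pi_0\X$ is finite-dimensional, and \eqref{modes} applies on it.
\end{proof}

\subsection{Phase space}
Fix a history $\psi:(-\infty,0]\to\X$ and a vector $\eta\in\X$. Let $\cZ$ be the set of functions $x:J\to\X$ with $x(0)=\psi(0)$ that are continuous on $[0,\tau_1]$ and on each $(\tau_j,\tau_{j+1}]$, and have right limits at $\tau_1,\dots,\tau_p$. We give $\cZ$ the uniform metric and extend its elements by $\psi$ to negative times. The maps $f$ and $\varrho$ are defined on $J\times\mathfrak{B}$. Here $\mathfrak{B}$ is a space of functions on $(-\infty,0]$ containing all the histories that occur in
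\[
F(x)(t)=f(t,x_{\varrho(t,x_t)}),\qquad x\in\cZ,\ t\in J.
\]
One may take the axiomatic phase space of \cite{AMD}. It enters our arguments only through $F$.

\subsection{Mild solution and assumptions}
For $g\in\mathrm{L}^1(J;\X)$ put $(Qg)(t)=\int_0^t\cP(t-s)g(s)\dd s$. By Lemma \ref{lemP}, $Q$ is a bounded operator into $\mathrm{C}(J;\X)$. For $w\in\mathrm{C}(J;\X)$ with $w(0)=0$, define $x=\Psi(w)\in\cZ$ one interval after another:
\begin{equation}\label{Psi}
x(t)=
\begin{dcases}
\cC(t)\psi(0)+\cT(t)\eta+w(t),& t\in[0,\tau_1],\\
h_j(t,x(\tau_j)),& t\in(\tau_j,s_j],\\
\begin{aligned}&\cC(t-s_j)h_j(s_j,x(\tau_j))+\cT(t-s_j)h_j'(s_j,x(\tau_j))\\&\qquad+w(t)-w(s_j),\end{aligned}& t\in(s_j,\tau_{j+1}],
\end{dcases}
\end{equation}
where $j=1,\dots,p$. The next definition is that of \cite{AMD}, written in this notation.

\begin{Def}
A function $x\in\cZ$ is a \emph{mild solution} of \eqref{sys} with control $u\in\mathrm{L}^1(J;\UU)$ if $x=\Psi(QF(x)+Q\B u)$.
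\end{Def}

Fix a time $t_0\in[0,s_p]$ at which the actuator is switched on. The choice $t_0=0$ is that of \cite{AMD}. With it, the values of $u$ on all of $J$, impulse intervals included, reach $x(T)$ through the memory term. With $t_0=s_p$ the control acts only after the last impulse.

\begin{Def}
A control $u\in\mathrm{L}^1(J;\UU)$ is \emph{admissible} if $u(t)\in\K$ for a.e.\ $t$ and $u=0$ on $(0,t_0)$. The system \eqref{sys} is \emph{$\K$-approximately controllable} if the final values $x(T)$ of the mild solutions with admissible controls are dense in $\X$.
\end{Def}

For an open interval $I$, let $\cU(I)$ be the convex cone of all finite sums $\sum_i\varphi_iv_i$ with $0\le\varphi_i\in\mathrm{C}_c^\infty(I)$ and $v_i\in\K$. The controls we construct belong to $\cU(t_0,T)$.

\begin{Ass}\label{assH}
The nonlinear terms satisfy the following conditions.
\begin{itemize}
\item[(H1)] There is $\phi\in\mathrm{L}^1(J)$ such that, for every $x\in\cZ$, the function $F(x)$ is strongly measurable and $\|F(x)(t)\|\le\phi(t)$ a.e. If $x^n\to x$ in $\cZ$, then $F(x^n)(t)\to F(x)(t)$ a.e.
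\item[(H2)] The maps $h_j:[\tau_j,s_j]\times\X\to\X$ and $h_j'(s_j,\cdot):\X\to\X$ are continuous.
\item[(H3)] Either $t_0=s_p$, or the set $\{\cC(T-s_p)h_p(s_p,x)+\cT(T-s_p)h_p'(s_p,x):x\in\X\}$ is relatively compact.
\end{itemize}
\end{Ass}

Under (R1), Lemma \ref{lemdecay} shows that (H3) holds for every $t_0$ if $h_p(s_p,\cdot)$ and $h_p'(s_p,\cdot)$ are bounded. By (H1) and dominated convergence, $F:\cZ\to\mathrm{L}^1(J;\X)$ is continuous. By (H2) and induction on $j$, the map $\Psi$ is continuous.

\begin{lem}\label{lemW}
Assume (R0) and let $0\le\phi\in\mathrm{L}^1(J)$. The closure $\cW$ of $\{Qg:\|g(t)\|\le\phi(t)\text{ a.e.}\}$ in $\mathrm{C}(J;\X)$ is convex and compact.
\end{lem}

\begin{proof}
Convexity is clear. The functions $Qg$ are equicontinuous because $\cP$ is uniformly norm continuous on $[-T,T]$. By Lemma \ref{lemP}, the set $\{\cP(t)x:t\in J,\ \|x\|\le\|\phi\|_{\mathrm{L}^1}\}$ is totally bounded. Its closed convex hull is therefore compact, and it contains every value $(Qg)(t)$. The Arzel\`a--Ascoli theorem completes the proof.
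\end{proof}

\section{The linear fractional control problem with a cone constraint}\label{linear}

This section concerns the equation
\begin{equation}\label{lin}
{}^C\mathrm{D}_{0,t}^{\alpha}x(t)=\A x(t)+\B u(t),\qquad u(t)\in\K,\quad 0<t<\ell .
\end{equation}
The control contributes $\int_0^\ell\cP(t)\B u(\ell-t)\dd t$ to the final state. We begin with the usual duality argument.

\begin{lem}\label{dual}
Let $\cV:[0,\infty)\to\mathcal{L}(\X)$ be norm continuous, and let $0<\ell\le\infty$. The set $\{\int_0^\ell\cV(t)\B u(t)\dd t:u\in\cU(0,\ell)\}$ is dense in $\X$ if and only if $x^*=0$ is the only element of $\X^*$ with
\begin{equation}\label{sign}
\langle x^*,\cV(t)\B v\rangle\ge0\qquad\text{for all }0<t<\ell\text{ and }v\in\K.
\end{equation}
\end{lem}

\begin{proof}
The set is a convex cone. By the Hahn--Banach theorem, it fails to be dense exactly when some $x^*\ne0$ is nonnegative on it. Testing with $u=\varphi v$ shows that nonnegativity on the set is equivalent to \eqref{sign}.
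\end{proof}

We say that \emph{condition $(\mathrm{C}_\ell)$} holds if only $x^*=0$ satisfies \eqref{sign} with $\cV=\cP$. A functional satisfying this inequality is nonnegative on the contribution of every integrable $\K$-valued control. Hence, for finite $\ell$, condition $(\mathrm{C}_\ell)$ is equivalent to the approximate controllability of \eqref{lin}. It persists when $\ell$ increases.

Under (R1), for $x^*\in\X^*$ and $x\in\X_1$, we write
\begin{equation}\label{gr}
g(t)=\langle x^*,\cP(t)x\rangle,\qquad r(z)=\langle x^*,R(z)^2x\rangle,\qquad N(g)=\int_0^\infty t|g(t)|\dd t.
\end{equation}
Since $\alpha>1$, the number $N(g)$ is finite by \eqref{decay}. The function $r$ is holomorphic at $0$, and its only singularities are poles of order at most two at the points $-a_n$, $n\ge1$.

\begin{lem}\label{moment}
Assume (R1), and let $g$ and $r$ be as in \eqref{gr}.
\begin{itemize}
\item[(i)] We have $\int_0^\infty tg(t)\dd t=0$ and
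\begin{equation}\label{good}
|r(z)|\le N(g)\,|z|^{1/\alpha-1}\qquad(z\ne0,\ |\arg z|\le\alpha\pi/2).
\end{equation}
\item[(ii)] For all $C_1,\varepsilon>0$ there is a finite number $\ell_1=\ell_1(\alpha,C_1,\varepsilon)>0$ with the following property. If, for some $N\ge0$,
\begin{equation}\label{key}
|r(z)|\le N\exp\big(C_1(1+|z|^{1/\alpha})\big)\qquad(\arg z=\pm\alpha\theta),
\end{equation}
then $\int_{\ell_1}^\infty t|g(t)|\dd t\le\varepsilon N$.
\end{itemize}
\end{lem}

\begin{proof}
The identity
\[
\int_0^\infty e^{-\lambda t}\,tg(t)\dd t=\alpha\lambda^{\alpha-1}r(\lambda^\alpha)
\]
holds for large $\lambda>0$. Both sides are holomorphic for $\operatorname{Re}\lambda>0$ and continuous for $\operatorname{Re}\lambda\ge0$, so it holds on the closed half-plane. At $\lambda=0$ the right side vanishes, and the left side is everywhere bounded by $N(g)$. This proves (i).

By \eqref{tP} and \eqref{key}, for $\kappa t>C_1$ we have
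\[
t|g(t)|\le\frac{\alpha e^{C_1}N}{\pi}\int_0^\infty s^{\alpha-1}e^{-(\kappa t-C_1)s}\dd s=\frac{\Gamma(\alpha+1)e^{C_1}}{\pi}\,\frac{N}{(\kappa t-C_1)^{\alpha}}.
\]
The right side is integrable at infinity, which gives (ii).
\end{proof}

The rays in \eqref{key} lie outside the sector in \eqref{good}. Our task is to carry the bound from the sector to these rays with constants that do not depend on $x^*$. We do this in two ways, in Theorems \ref{osc} and \ref{thmobs}.

\begin{theorem}\label{osc}
There is a finite constant $C_\alpha>0$, depending only on $\alpha$, with the following property. Assume (R1), and let $\ell=\infty$ or $0<\ell<\infty$ with $\ell\ge C_\alpha\fD$. If a function $g$ of the form \eqref{gr} is nonnegative on $(0,\ell)$, then $g\equiv0$.
\end{theorem}

\begin{proof}
For $\ell=\infty$ this follows from Lemma \ref{moment}(i). In the first three steps we suppose that $a_n\ge n^\alpha$ for all $n\ge1$. The constants $c_1,c_2,c_3$ below depend only on $\alpha$.

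\smallskip\noindent\textbf{Step (1):} \emph{Removing the poles.} Let $G(z)=\prod_{n\ge1}(1+z/a_n)$. Then
\begin{equation}\label{Gup}
\log|G(z)|\le\sum_{n\ge1}\log\Big(1+\frac{|z|}{a_n}\Big)\le\int_0^\infty\log\Big(1+\frac{|z|}{s^\alpha}\Big)\dd s=c_1|z|^{1/\alpha}.
\end{equation}
On the rays $\arg\zeta=\pm\alpha\theta$, the quotient $\log|1+\zeta|/\log(1+|\zeta|)$ is continuous and has finite limits at $0$ and $\infty$. It is therefore bounded, and the bound for the sum in \eqref{Gup} gives
\begin{equation}\label{Glow}
\log|G(z)|\ge-c_2|z|^{1/\alpha}\qquad(\arg z=\pm\alpha\theta).
\end{equation}
The function $H=G^2r$ is entire. By \eqref{res} and \eqref{Gup}, for $|z|\ge1$,
\[
\log^+|H(z)|\le C+2c_1|z|^{1/\alpha}-2\log\cos(\tfrac12\arg z),
\]
where $C$ may depend on $M$, $x$ and $x^*$. The last term is integrable over $\arg z\in(-\pi,\pi)$. The Poisson inequality for the subharmonic function $\log^+|H|$ on the disc of radius $2|z|$ now gives $\log^+|H(z)|=O(|z|^{1/\alpha})$. Thus $H$ has order at most $1/\alpha<1$. We use this fact only to justify the Phragm\'en--Lindel\"of principle.

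\smallskip\noindent\textbf{Step (2):} \emph{A bound in terms of $N=N(g)$.} By \eqref{good} and \eqref{Gup},
\begin{equation}\label{zH}
|zH(z)|\le N\exp\big((2c_1+1)|z|^{1/\alpha}\big)\qquad(|\arg z|\le\alpha\pi/2).
\end{equation}
The remaining sector is $|\arg(-z)|<\beta$, where $\beta=\pi-\alpha\pi/2<\pi/2$. Put $c_3=(2c_1+1)/\cos(\beta/\alpha)$. On this sector consider
\[
zH(z)\exp\big(-c_3(-z)^{1/\alpha}\big).
\]
This function is continuous up to the boundary, where \eqref{zH} bounds its modulus by $N$. It has order less than $1$, and the opening of the sector is less than $\pi$. By the Phragm\'en--Lindel\"of principle, its modulus is at most $N$ throughout the sector. Together with \eqref{zH}, this gives $|zH(z)|\le N\exp(c_3|z|^{1/\alpha})$ on $\mathbb{C}$. Applying the maximum principle to $H$ on the unit disc, we obtain
\[
|H(z)|\le N\exp\big(c_3(1+|z|^{1/\alpha})\big)\qquad(z\in\mathbb{C}).
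\]
In view of \eqref{Glow}, the estimate \eqref{key} holds with $C_1=c_3+2c_2$.

\smallskip\noindent\textbf{Step (3):} \emph{Using the sign.} Set $C_\alpha=\ell_1(\alpha,C_1,1/4)$, and suppose that $g\ge0$ on $(0,C_\alpha)$. By Lemma \ref{moment},
\[
\int_0^{C_\alpha}t|g|\dd t=\int_0^{C_\alpha}tg\dd t=-\int_{C_\alpha}^\infty tg\dd t\le\int_{C_\alpha}^\infty t|g|\dd t\le\frac N4 .
\]
Hence $N\le N/2$, and $g\equiv0$.

\smallskip\noindent\textbf{Step (4):} \emph{Scaling.} In the general case put $\rho=\ell/C_\alpha\ge\fD$. The operator $\rho^\alpha\A$ satisfies (R1), and its eigenvalues obey $\rho^\alpha a_n\ge n^\alpha$. Its kernel is $\rho^{1-\alpha}\cP(\rho t)$, as one sees from the Laplace transform. Steps (1)--(3) apply to $\rho^{1-\alpha}g(\rho t)$, which is nonnegative on $(0,C_\alpha)$.
\end{proof}

The analogue of Brammer's conditions for $1<\alpha<2$ reads as follows.
\begin{itemize}
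\item[(K1)] For every $n\ge1$, the linear span of $\Pi_n\B\K$ is $\Pi_n\X$.
\item[(K2)] $\Pi_0\B\K=\Pi_0\X$.
\end{itemize}
Condition (K1) depends only on the closed linear span of $\K$, and (K2) is automatic when $\A$ is invertible.

\begin{theorem}\label{suff}
Assume (R1), (K1) and (K2), and let $0<\ell\le\infty$. Then $(\mathrm{C}_\ell)$ holds if $\ell=\infty$, or if $\ell\ge C_\alpha\fD$, or if $\K$ is a linear subspace.
\end{theorem}

\begin{proof}
Let $x^*$ satisfy \eqref{sign} with $\cV=\cP$. If $\K$ is a subspace, then $\langle x^*,\cP(t)\B v\rangle=0$ on $(0,\ell)$ for $v\in\K$. By analyticity this holds on $(0,\infty)$, and we are in the case $\ell=\infty$. We may therefore assume that Theorem \ref{osc} applies. For $v\in\K$, formula \eqref{modes} gives
\[
\langle x^*,\cP(t)\B v\rangle=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\langle x^*,\Pi_0\B v\rangle+g_v(t),\qquad g_v(t)=\langle x^*,\cP(t)(\mathrm{I}-\Pi_0)\B v\rangle.
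\]
If $\langle x^*,\Pi_0\B v\rangle<0$, then $g_v>0$ on $(0,\ell)$, contrary to Theorem \ref{osc}. So $x^*$ is nonnegative on $\Pi_0\B\K=\Pi_0\X$, and hence vanishes there. It follows that $g_v\ge0$ on $(0,\ell)$, and Theorem \ref{osc} gives $g_v\equiv0$.

Taking Laplace transforms and continuing analytically, we get $\langle x^*,R(z)\B v\rangle=0$ on the resolvent set. The residues give $\langle x^*,\Pi_n\B v\rangle=0$ for all $n\ge1$ and $v\in\K$. By (K1) and Lemma \ref{lemspec}, $x^*=0$.
\end{proof}

The next result is the converse. It produces monotone outputs, because these remain obstructions in the presence of impulses. Put
\[
c_\alpha=\frac1e\Big(\frac{\alpha-1}{2\alpha-1}\Big)^{1/\alpha}.
\]

\begin{theorem}\label{nec}
Assume (R1), and let $0<\ell<\infty$. Suppose that (K1) fails, or that (K2) fails, or that $\K$ is a half-line and $\ell<c_\alpha\fD$. Then there is $x^*\ne0$ such that $t\mapsto\langle x^*,\cP(t)\B v\rangle$ is nondecreasing on $(-\infty,\ell]$ for every $v\in\K$. In particular, $(\mathrm{C}_\ell)$ fails.
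\end{theorem}

\begin{proof}
If (K1) fails at the index $n$, choose a nonzero functional $y^*$ on $\Pi_n\X$ that annihilates $\Pi_n\B\K$. If (K2) fails, put $n=0$. The proper convex cone $\Pi_0\B\K$ lies in a half-space of the finite-dimensional space $\Pi_0\X$, so some $y^*\ne0$ is nonnegative on it. In both cases \eqref{modes} shows that $x^*=y^*\circ\Pi_n$ has the required property.

Now let (K1) hold, let $\K=[0,\infty)v_0$, and put $b=\B v_0$. Choose $n$ with $\ell<c_\alpha na_n^{-1/\alpha}$. For $1\le k\le n$ we have $\Pi_kb\ne0$. By \eqref{modes} there are $x_k^*\in\X^*$ with $\langle x_k^*,\cP(t)b\rangle=t^{\alpha-1}E_{\alpha,\alpha}(-a_kt^\alpha)$, and then
\[
\frac{\mathrm{d}}{\mathrm{d}t}\langle x_k^*,\cP(t)b\rangle=t^{\alpha-2}E_{\alpha,\alpha-1}(-a_kt^\alpha)\qquad(t>0).
\]
Let $S\subset\R^n$ be the convex hull of the compact curve $\{(E_{\alpha,\alpha-1}(-a_kt^\alpha))_{k=1}^n:0\le t\le\ell\}$. If $0\notin S$, there are real numbers $\mu_k$ with $\sum_k\mu_kE_{\alpha,\alpha-1}(-a_kt^\alpha)>0$ on $[0,\ell]$. Then $x^*=\sum_k\mu_kx_k^*$ is as required.

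Suppose instead that $0\in S$. Then there is a probability measure $\nu$ on $[0,\ell]$ such that the entire function
\[
\Phi(z)=\Gamma(\alpha-1)\int_{[0,\ell]}E_{\alpha,\alpha-1}(zt^\alpha)\dd\nu(t)
\]
vanishes at $-a_1,\dots,-a_n$. Also $\Phi(0)=1$. The convexity of $\log\Gamma$ gives $\Gamma(k\alpha+\alpha)/\Gamma(\alpha)\ge\Gamma(k\alpha+1)\ge(k!)^\alpha$. With $q=(2\alpha-1)/(\alpha-1)$, Bernoulli's inequality then yields
\[
\frac{\Gamma(\alpha-1)}{\Gamma(k\alpha+\alpha-1)}=\Big(1+\frac{k\alpha}{\alpha-1}\Big)\frac{\Gamma(\alpha)}{\Gamma(k\alpha+\alpha)}\le\frac{q^k}{(k!)^\alpha}\qquad(k\ge0).
\]
Writing $s=\ell(q|z|)^{1/\alpha}$, we obtain $|\Phi(z)|\le\sum_k(s^k/k!)^\alpha\le e^{\alpha s}$. Jensen's formula on the circle $|z|=e^\alpha a_n$ gives
\[
\alpha n\le\sum_{k=1}^n\log\frac{e^\alpha a_n}{a_k}\le\alpha e\,\ell\,(qa_n)^{1/\alpha}.
\]
Thus $\ell\ge c_\alpha na_n^{-1/\alpha}$, contrary to the choice of $n$.
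\end{proof}

When there are many actuators, a finite time can suffice although $\fD=\infty$. Under (R1), the operator $\A$ generates a bounded analytic semigroup $e^{t\A}$. Consider the estimate
\begin{equation}\label{obs}
\|(e^{\delta\A})^*x^*\|\le\exp\big(C_0\,\delta^{-1/(\alpha-1)}\big)\sup_{0<t\le\delta}\|\B^*(e^{t\A})^*x^*\|\qquad(x^*\in\X^*,\ 0<\delta\le1).
\end{equation}
It is a dual form of the unconstrained null controllability of $x'=\A x+\B u$, with a bound on the cost in small time.

\begin{theorem}\label{thmobs}
Assume (R1). Let $\A$ be invertible, let $\K$ have an interior point, and let \eqref{obs} hold for some $C_0>0$. Then $(\mathrm{C}_{\ell_0})$ holds for some finite $\ell_0=\ell_0(\alpha,\A,\B,\K)$.
\end{theorem}

\begin{proof}
Let $x^*\in\X^*$. For $v\in\UU$, define $g_v$ and $r_v$ by \eqref{gr} with $x=\B v$. Put $N=\sup_{\|v\|\le1}N(g_v)$, which is finite by \eqref{decay}. Below, $C$ denotes constants independent of $x^*$, $v$, $t$, $z$ and $\delta$.

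\smallskip\noindent\textbf{Step (1):} \emph{The first-order output is bounded by $N$.} Since $\alpha\pi/2\in(\pi/2,\pi)$, we may apply \eqref{inv} with $\vartheta=\alpha\pi/2$ to $R(z)^2$, the Laplace transform of $te^{t\A}$. For $\|v\|\le1$, the bound \eqref{good} gives
\begin{equation}\label{heat}
t\,|\langle x^*,e^{t\A}\B v\rangle|\le\frac N\pi\int_0^\infty e^{-ts|\cos(\alpha\pi/2)|}s^{1/\alpha-1}\dd s=CNt^{-1/\alpha}.
\end{equation}
Apply \eqref{obs} with time $\delta/2$ to the functional $(e^{\delta\A/2})^*x^*$, and use \eqref{heat}. Absorbing the power of $\delta$ into the exponential, we get
\begin{equation}\label{state}
\|(e^{\delta\A})^*x^*\|\le N\exp\big(C\delta^{-1/(\alpha-1)}\big)\qquad(0<\delta\le1).
\end{equation}

\smallskip\noindent\textbf{Step (2):} \emph{The estimate \eqref{key}.} Splitting the Laplace integral at $t=\delta$ gives
\[
R(z)^2=\int_0^\delta te^{-zt}e^{t\A}\dd t+e^{-z\delta}e^{\delta\A}\big(\delta R(z)+R(z)^2\big)
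\]
for $\operatorname{Re}z>0$. By analytic continuation this holds on the whole resolvent set. As $\A$ is invertible, $R$ is bounded on the rays $\arg z=\pm\alpha\theta$. Moreover, $t^{-1/\alpha}$ is integrable on $(0,1)$. Hence \eqref{heat} and \eqref{state} give, on these rays,
\[
|r_v(z)|\le N\exp\big(\delta|z|+C\delta^{-1/(\alpha-1)}\big)\qquad(\|v\|\le1,\ 0<\delta\le1).
\]
Choose $\delta=\min\{1,|z|^{1/\alpha-1}\}$. Then $\delta|z|\le|z|^{1/\alpha}$ and $\delta^{-1/(\alpha-1)}\le1+|z|^{1/\alpha}$. So $r_v$ satisfies \eqref{key} for $\|v\|\le1$, with $C_1$ independent of $x^*$ and $v$.

\smallskip\noindent\textbf{Step (3):} \emph{Using the sign.} By scaling an interior point of $\K$, we find $v_0$ such that $v_0\pm v\in\K$ whenever $\|v\|\le1$. Put $\varepsilon=1/(2+2\|v_0\|)$ and $\ell_0=\ell_1(\alpha,C_1,\varepsilon)$. By Lemma \ref{moment}(ii), $\int_{\ell_0}^\infty t|g_v|\dd t\le\varepsilon N\|v\|$ for all $v\in\UU$.

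Suppose that $x^*$ satisfies \eqref{sign} with $\cV=\cP$ and $\ell=\ell_0$. For $\|v\|\le1$ we then have $|g_v|\le g_{v_0}$ on $(0,\ell_0)$. By Lemma \ref{moment}(i),
\[
N(g_v)\le\int_0^{\ell_0}tg_{v_0}\dd t+\int_{\ell_0}^\infty t|g_v|\dd t\le\int_{\ell_0}^\infty t\big(|g_{v_0}|+|g_v|\big)\dd t\le\frac N2 .
\]
Therefore $N=0$. By \eqref{state}, $\langle x^*,e^{\delta\A}x\rangle=0$ for all $x\in\X$ and $0<\delta\le1$. Letting $\delta\to0$ gives $x^*=0$.
\end{proof}

\section{Approximate controllability of the constrained impulsive system}\label{semilinear}

Throughout this section $\ell=T-t_0$, and
\begin{equation}\label{V}
\cV(t)=\cP(t)-\cP\big(t-(T-s_p)\big),\qquad t\in\R.
\end{equation}
If $t_0=s_p$, then $\cV=\cP$ on $[0,\ell]$. For an admissible control $u$, and for $w$ in the compact set $\cW$ of Lemma \ref{lemW}, put
\begin{gather*}
Lu=(Q\B u)(T)-(Q\B u)(s_p)=\int_0^\ell\cV(t)\B u(T-t)\dd t,\\
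Y(w,u)=\Psi(w+Q\B u)(T)-Lu.
\end{gather*}
We first prove that solutions exist, also when the control depends on the nonlinear part of the final state.

\begin{theorem}\label{exist}
Assume (R0) and (H1)--(H3).
\begin{itemize}
\item[(i)] For every $u\in\mathrm{L}^1(J;\UU)$ there is a mild solution.
\item[(ii)] There is a compact convex set $\cY\subset\X$ that contains $Y(w,u)$ for all $w\in\cW$ and all admissible $u$. Every mild solution with an admissible control $u$ satisfies $x(T)\in\cY+Lu$.
\item[(iii)] Let $\cY$ be any set as in (ii). Let $y\mapsto u_y$ be a continuous map from $\cY$ to $\mathrm{L}^1(J;\UU)$ with admissible values. Then there are $y\in\cY$ and a mild solution $x$ with control $u_y$ such that $x(T)=y+Lu_y$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The map $w\mapsto QF(\Psi(w+Q\B u))$ is continuous from $\cW$ to itself. By Schauder's theorem it has a fixed point $w$, and $\Psi(w+Q\B u)$ is a mild solution.

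(ii) If $t_0=s_p$, then $Q\B u=0$ on $[0,s_p]$, and \eqref{Psi} gives $Y(w,u)=\Psi(w)(T)$. These values form a compact set. Otherwise $p\ge1$, and \eqref{Psi} shows that $Y(w,u)$ is the sum of $w(T)-w(s_p)$ and an element of the set in (H3). In both cases the closed convex hull of all values of $Y$ is compact. A mild solution satisfies $x(T)=Y(QF(x),u)+Lu$ with $QF(x)\in\cW$.

(iii) The map $(w,y)\mapsto\big(QF(\Psi(w+Q\B u_y)),\,Y(w,u_y)\big)$ is continuous from the compact convex set $\cW\times\cY$ to itself. Take a fixed point $(w,y)$ and put $x=\Psi(w+Q\B u_y)$.
\end{proof}

\begin{theorem}\label{transfer}
Assume (R0) and (H1)--(H3). The following are equivalent.
\begin{itemize}
\item[(i)] Only $x^*=0$ satisfies \eqref{sign} with the kernel \eqref{V}.
\item[(ii)] The system \eqref{sys} is $\K$-approximately controllable.
\item[(iii)] For every $x_T\in\X$, every $\varepsilon>0$ and every bounded linear map $\Lambda:\X\to\R^m$, there are a control $u\in\cU(t_0,T)$ and a corresponding mild solution $x$ with
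\[
\|x(T)-x_T\|\le\varepsilon\qquad\text{and}\qquad\Lambda x(T)=\Lambda x_T .
\]
\end{itemize}
Condition $(\mathrm{C}_\ell)$ implies these statements, and it is equivalent to them if $t_0=s_p$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). If $x^*$ satisfies \eqref{sign}, then $\langle x^*,Lu\rangle\ge0$ for every admissible $u$. By Theorem \ref{exist}(ii), $x^*$ is then bounded below on the set of final states. If that set is dense, $x^*=0$. So (ii) implies (i).

Assume (i). By Lemma \ref{dual}, the convex cone $\mathcal{R}=\{Lu:u\in\cU(t_0,T)\}$ is dense in $\X$.

\smallskip\noindent\textbf{Step (1):} \emph{The finite-dimensional constraint.} We may suppose that $\Lambda$ is onto. Then $\Lambda\mathcal{R}$ is a dense convex subset of $\R^m$, so it equals $\R^m$. Choose $u_i^\pm\in\cU(t_0,T)$ such that $\Lambda Lu_i^\pm$ is $\pm$ the $i$-th coordinate vector. For $c\in\R^m$ put
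\[
\Xi(c)=\sum_{i=1}^m\big(\max\{c_i,0\}\,u_i^++\max\{-c_i,0\}\,u_i^-\big)\in\cU(t_0,T).
\]
The map $\Xi$ is continuous, and $\Lambda L\Xi(c)=c$. There is $C_2\ge0$ such that $\|L\Xi(\Lambda z)\|\le C_2\|z\|$ for all $z\in\X$.

\smallskip\noindent\textbf{Step (2):} \emph{The control.} Let $\varepsilon'=\varepsilon/(1+C_2)$. Choose $u_1,\dots,u_n\in\cU(t_0,T)$ such that the open balls of radius $\varepsilon'$ centred at $x_T-Lu_k$ cover $\cY$. Let $(\chi_k)$ be a continuous partition of unity on $\cY$ subordinate to this cover. Define
\[
\tilde u_y=\sum_{k=1}^n\chi_k(y)u_k,\qquad z_y=x_T-y-L\tilde u_y,\qquad u_y=\tilde u_y+\Xi(\Lambda z_y).
\]
Then $\|z_y\|\le\varepsilon'$, and $u_y\in\cU(t_0,T)$ depends continuously on $y$. Theorem \ref{exist}(iii) gives $y\in\cY$ and a mild solution with control $u_y$ such that
\[
x(T)-x_T=y+Lu_y-x_T=L\Xi(\Lambda z_y)-z_y .
\]
This vector has norm at most $\varepsilon$ and lies in the kernel of $\Lambda$. Thus (iii) holds.

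\smallskip\noindent\textbf{Step (3):} \emph{Comparison with $(\mathrm{C}_\ell)$.} Both $\cP$ and $\cV$ vanish on $(-\infty,0]$, and $T-s_p>0$. Hence
\[
\cP(t)=\sum_{i\ge0}\cV\big(t-i(T-s_p)\big),
\]
with finitely many nonzero terms. So \eqref{sign} for the kernel \eqref{V} implies \eqref{sign} for $\cP$, and $(\mathrm{C}_\ell)$ implies (i). If $t_0=s_p$, the two kernels agree on $[0,\ell]$.
\end{proof}

We now state the main result.

\begin{theorem}\label{main}
Assume (R1) and (H1)--(H3). The system \eqref{sys} is $\K$-approximately controllable, in the strong form of Theorem \ref{transfer}(iii), in each of the following cases:
\begin{itemize}
\item[(a)] (K1) and (K2) hold, and $T-t_0\ge C_\alpha\fD$;
\item[(b)] $\A$ is invertible, $\K$ has an interior point, \eqref{obs} holds, and $T-t_0\ge\ell_0(\alpha,\A,\B,\K)$;
\item[(c)] (K1) and (K2) hold, and $\K$ is a linear subspace.
\end{itemize}
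Conversely, if \eqref{sys} is $\K$-approximately controllable, then (K1) and (K2) hold. If in addition $\K$ is a half-line, then $T-t_0\ge c_\alpha\fD$.
\end{theorem}

\begin{proof}
In each of the three cases $(\mathrm{C}_\ell)$ holds, by Theorem \ref{suff} or Theorem \ref{thmobs}. So Theorem \ref{transfer} applies. For the converse, suppose that one of the stated conditions fails, and take $x^*\ne0$ from Theorem \ref{nec}. For $v\in\K$, the function $\langle x^*,\cP(\cdot)\B v\rangle$ is nondecreasing on $(-\infty,\ell]$. Hence $x^*$ satisfies \eqref{sign} with the kernel \eqref{V}, and Theorem \ref{transfer} excludes controllability.
\end{proof}

\begin{rem}\label{compare}
We compare Theorem \ref{main} with \cite[Theorem 4.3]{AMD}. The impulse hypotheses of that paper imply (H2), and also (H3) with $t_0=0$. Its bound on $f$ implies the bound in (H1). The continuity in (H1) is the property that \cite{AMD} draws from its assumptions on $f$ and $\varrho$, in Step (3) of the proof of its Theorem 4.2; we assume that property directly. Our requirement $s_p<T$ is needed there too, since otherwise $x(T)$ is a value of the bounded map $h_p$.

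Hypothesis (H0) of \cite{AMD} amounts to the approximate controllability of \eqref{lin} with $\K=\UU$ and $\ell=T$. By Theorem \ref{nec}, it implies (K1) and (K2) for $\K=\UU$. Case (c) thus gives the conclusion of \cite{AMD} in arbitrary Banach spaces. If moreover $\A$ is invertible and $T\ge C_\alpha\fD$, case (a) shows that the same hypothesis allows the control to be taken in \emph{any} convex cone with dense linear span. By the converse part, for a scalar control the invertibility cannot be dropped, and the bound on $T$ is optimal up to a factor depending only on $\alpha$.
\end{rem}

If the final time may depend on the target and the accuracy, no condition on $\fD$ is needed.

\begin{theorem}\label{long}
Assume (R1), (K1) and (H2), and let $\A$ be invertible. Fix $\psi$, $\eta$, the times $\tau_j,s_j$ and the maps $h_j$ for $j\le p$, a target $x_*\in\X$, and numbers $\phi_0,\varepsilon>0$. Then there is $T_0>s_p$ with the following property. If $T\ge T_0$ and (H1) holds on $[0,T]$ with $\phi\equiv\phi_0$, then some $u\in\cU(s_p,T)$ has a mild solution with $\|x(T)-x_*\|\le\varepsilon$.
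\end{theorem}

\begin{proof}
Take $t_0=s_p$. By \eqref{Psi},
\[
Y(w,u)=\cC(T-s_p)y_1+\cT(T-s_p)y_2-w(s_p)+w(T),
\]
where $y_1$ and $y_2$ depend continuously on $w|_{[0,s_p]}$. By Lemma \ref{lemW} on $[0,s_p]$, the vectors $y_1$, $y_2$ and $w(s_p)$ stay in a compact set independent of $T$. The families $\cC$ and $\cT$ are strongly continuous and, by \eqref{decay}, tend to $0$ in norm at infinity. So the first three terms stay in a compact set independent of $T$. The vector $w(T)$ lies in the closure of
\[
\Big\{\int_0^\infty\cP(s)g(s)\dd s:\ \|g(s)\|\le\phi_0\text{ a.e.}\Big\}.
\]
This set is totally bounded, by Lemma \ref{lemW} and because $\|\cP(\cdot)\|$ is integrable on $(0,\infty)$. Hence one compact convex set $\cY$ satisfies Theorem \ref{exist}(ii) for all $T>s_p$.

Condition $(\mathrm{C}_\infty)$ holds by Theorem \ref{suff}. By Lemma \ref{dual}, there are $u_1,\dots,u_n\in\cU(0,\infty)$ such that the open balls of radius $\varepsilon$ centred at $x_*-\int_0^\infty\cP(t)\B u_k(t)\dd t$ cover $\cY$. Choose $T_0$ so that every $u_k$ belongs to $\cU(0,T_0-s_p)$, and let $(\chi_k)$ be a subordinate partition of unity. For $T\ge T_0$, the controls $u_y(t)=\sum_k\chi_k(y)u_k(T-t)$ belong to $\cU(s_p,T)$ and satisfy $\|y+Lu_y-x_*\|\le\varepsilon$. Now apply Theorem \ref{exist}(iii).
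\end{proof}

\section{Application}\label{app}

We apply the results to a diffusion-wave equation driven by a force of one sign.

\begin{Ex}
Let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$ boundary. Consider
\begin{equation}\label{ex}
\left\{
\begin{aligned}
\partial_t^\alpha v&=\Delta v+W(t,\xi)+\sin\Big(\int_{-\infty}^0e^{s}\,v\big(t-\sigma(\|v(t)\|)+s,\xi\big)\dd s\Big),&& t\in(s_j,\tau_{j+1}],\\
v(t,\xi)&=\rho_j(t,\xi)\cos v(\tau_j^-,\xi),&& t\in(\tau_j,s_j],
\end{aligned}
\right.
\end{equation}
where $\Delta$ is the Dirichlet Laplacian and $W$ is the applied force. We assume that $\sigma:[0,\infty)\to[0,\infty)$ is continuous and that $\rho_j\in\mathrm{C}^1(J\times\overline\Omega)$. The history $\psi:(-\infty,0]\to\mathrm{L}^2(\Omega)$ is bounded and continuous, and $\eta\in\mathrm{L}^2(\Omega)$.
\end{Ex}

\noindent\textbf{Step 1:} \emph{The hypotheses.} Let $\X=\mathrm{L}^2(\Omega)$ and $\A=\Delta$. This operator is self-adjoint, negative and invertible, with compact resolvent, so (R1) and (K2) hold. For $x\in\cZ$ put $I_x(t)=\int_{-\infty}^te^{s-t}x(s)\dd s$. This is jointly continuous in $(t,x)$, and
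\[
F(x)(t)=\sin I_x\big(t-\sigma(\|x(t)\|)\big).
\]
The sine and cosine act as bounded Lipschitz maps on $\X$. Hence (H1)--(H3) hold with $t_0=0$, although the impulses are in general not compact maps.

\smallskip\noindent\textbf{Step 2:} \emph{One actuator.} Let $W(t,\xi)=u(t)b(\xi)$ with $u\ge0$, so that $\UU=\R$ and $\K=[0,\infty)$.

For $\Omega=(0,\pi)$, the domain used in \cite{AMD}, we have $a_n=n^2$ and $\fD=1$. Condition (K1) says that $\int_0^\pi b(\xi)\sin n\xi\dd\xi\ne0$ for all $n$. It holds, for instance, for the indicator function of $(0,1)$. For such $b$, Theorem \ref{main} shows that \eqref{ex} is approximately controllable by nonnegative controls if $T\ge C_\alpha$, and that it is not if $T<c_\alpha$.

For $d\ge2$, no profile $b$ and no time $T$ suffice. Indeed, (K1) would force all eigenvalues to be simple. Weyl's law would then give $a_n\sim cn^{2/d}$, so that $\fD=\infty$.

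\smallskip\noindent\textbf{Step 3:} \emph{Distributed nonnegative forces.} Let $d\ge1$, and let $\omega\subset\Omega$ be open and nonempty. Take $\UU=\mathrm{L}^\infty(\omega)$, let $\B$ be extension by zero, and let $\K$ be the cone of nonnegative functions. The constant $1$ is an interior point of $\K$, and $\|\B^*\varphi\|=\|\varphi\|_{\mathrm{L}^1(\omega)}$. By Fern\'andez-Cara and Zuazua \cite[Proposition 3.2]{FZ}, there is $C=C(\Omega,\omega)$ such that
\[
\|e^{\delta\Delta}\varphi\|_{\mathrm{L}^2(\Omega)}\le e^{C/\delta}\int_0^\delta\|e^{t\Delta}\varphi\|_{\mathrm{L}^1(\omega)}\dd t\qquad(\varphi\in\mathrm{L}^2(\Omega),\ 0<\delta\le1).
\]
Since $1/(\alpha-1)>1$, this implies \eqref{obs}. By Theorem \ref{main}(b), there is a time $\ell_0(\alpha,\Omega,\omega)$ such that, for every $T\ge\ell_0$, the equation \eqref{ex} is approximately controllable by bounded forces $W\ge0$ that vanish outside $\omega$. This includes negative targets, and no geometric condition on $\omega$ is needed.

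A positive waiting time is unavoidable. Let $e_1>0$ be the first eigenfunction. Then
\begin{equation}\label{first}
\langle e_1,\cP(t)\B v\rangle=t^{\alpha-1}E_{\alpha,\alpha}(-a_1t^\alpha)\int_\omega e_1v\dd\xi .
\end{equation}
For small $T$, this function is nondecreasing on $[0,T]$ whenever $v\ge0$. So statement (i) of Theorem \ref{transfer} fails for small $T$.

\begin{rem}
For $0<\alpha\le1$ one has $E_{\alpha,\alpha}(-s)>0$ for all $s\ge0$ (see \cite{GKMR}). The right side of \eqref{first} is then nonnegative at all times, so a nonnegative force can never lower the first Fourier coefficient of the solution of the linear equation. The positive results of Steps 2 and 3 therefore have no counterpart for these orders.
\end{rem}

\section{Conclusions}

For bounded nonlinearities and generators of bounded cosine families with compact resolvent, we extended the controllability theorem of \cite{AMD} to arbitrary Banach spaces and to controls in a convex cone. When $\fD$ is finite and the control time is at least $C_\alpha\fD$, conditions (K1) and (K2) are necessary and sufficient. For one nonnegative actuator satisfying them, the waiting time lies between $c_\alpha\fD$ and $C_\alpha\fD$. For invertible generators and cones with an interior point, the observability estimate \eqref{obs} also gives a finite waiting time. We have not determined the exact waiting time, nor its behaviour as $\alpha$ tends to $1$ or $2$.

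\end{document}
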